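# Flexibility Cannibalization at Full Budget: A Short Proof via Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching platform can spend a flexibility budget on one side of its market or split it between the two. Freund, Martin, and Zhao study this choice in a sparse bipartite random graph with additive edge probabilities. They prove that, when the budget is $B=1$ and regular nodes are never adjacent, the one-sided allocation exceeds the balanced one in expected maximum matching size by an explicit margin. We give a short proof of this theorem with a larger margin. The expected matching size is strongly concave in the weight of each node, and at $B=1$ replacing every weight by its mean yields exactly the one-sided graph. Still at $B=1$, the same argument shows that the one-sided allocation is optimal among all allocations, for all connection rates and every market size at which the edge probabilities are below one.

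## 1. Introduction

We study the flexibility model of Freund, Martin, and Zhao (2024), henceforth FMZ. A bipartite graph has $n$ nodes per side. Each left node is *flexible* with probability $b_l$, each right node is flexible with probability $b_r$, and all other nodes are *regular*. Given rates $0\le\alpha<\alpha^f$, a pair with zero, one, or two flexible members is joined with probability $2\alpha/n$, $(\alpha+\alpha^f)/n$, or $2\alpha^f/n$, respectively.

The budget $B=b_l+b_r$ fixes the expected number of edges. *Which split of the budget gives the largest matching?* The natural candidates are the *one-sided* allocation $(B,0)$ and the *balanced* allocation $(B/2,B/2)$. FMZ describe two forces that decide between them:

- **Flexibility cannibalization.** A split budget spends edges on pairs of flexible nodes, which are easy to match anyway.
- **Flexibility asymmetry.** When $B<1$, a concentrated budget does nothing for the regular nodes on the side that receives it.

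Their central technical result isolates the first force. Let $\mu(b_l,b_r)$ be the asymptotic expected fraction of nodes covered by a maximum matching. Theorem 2 of FMZ states that, if $B=1$ and $\alpha=0$, then

$$
\mu(1,0)-\mu(1/2,1/2)\;\ge\;\frac{(\alpha^f)^3}{2^5}\,e^{-7\alpha^f}. \tag{1}
$$

### 1.1. Why Revisit This Theorem?

The original proof of (1) passes to an auxiliary directed graph and couples pairs of its realizations with pairs of one-sided realizations. It then redistributes matched edges along the paths and cycles of a colored multigraph, and obtains the margin by counting a special local configuration. A later proof of the strict comparison, by Ameen, Sentenac, and Yu (2026b), first computes $\mu$ through local weak convergence.

Neither construction is needed. When $B=1$, the one-sided graph is what any allocation becomes once its node types are averaged out, and the comparison reduces to Jensen's inequality.

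### 1.2. Contributions

**1. A short proof.** We derive (1) from one lemma, which is proved by deleting a node and differentiating a product twice. The argument uses no coupling, concentration bound, or graph limit, and the margin comes from the same calculation as the sign.

**2. A stronger conclusion at $B=1$.** We raise the margin in (1) to $(\alpha^f)^2e^{-6\alpha^f}/4$, which is asymptotically exact as $\alpha^f\to0$. The proof also covers $\alpha>0$, every allocation $(b,1-b)$, and every $n>2\alpha^f$. FMZ ask whether $\mu$ is always maximized by the one-sided or the balanced allocation. Our result answers this for $B=1$.

**Paper outline.** Section 2 fixes notation, and Section 3 contains the entire proof. Section 4 gives a consequence for $B<1$ and small $\alpha^f$, and Section 5 lists open questions. Two independent appendices shorten the proofs of the other two headline results of FMZ, their Theorems 1 and 3.

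### 1.3. Related Work

**Flexibility on platforms.** Beyond (1), FMZ give a computer-aided proof that $\mu(1,0)>\mu(1/2,1/2)$ in part of the region $\alpha+\alpha^f<e$ (their Theorem 9). Ameen, Sentenac, and Yu (2026b, Theorem 2) prove this strict inequality for all $\alpha\ne\alpha^f$, so the extension to $\alpha>0$ is due to them. Their comparison is algebraic, but it rests on a variational formula that they obtain by extending Bordenave, Lelarge, and Salez (2013) to multi-type trees. As stated, their theorem is asymptotic, concerns these two allocations, and gives no explicit margin.

**Concavity in random matchings.** The idea of freezing all nodes but one and exploiting diminishing returns has precedents. The closest is in work on cuckoo hashing (Dietzfelbinger et al. 2010; Dietzfelbinger and Rink 2012, Lemma 1). There, concentrating a node's degree around its mean increases the probability of a left-perfect matching. In a geometric model, Ameen, Sentenac, and Yu (2026a) use approximate strong concavity of one node's contribution to show that more uniform service ranges give larger matchings. Our lemma is a version of this idea for additive edge probabilities, and our observation is that applying it to both sides proves (1). Replacing independent variables one at a time goes back to Lindeberg (1922).

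## 2. Preliminaries

### 2.1. Random Graph Generation

Fix $0\le\alpha<\alpha^f$ and an integer $n>2\alpha^f$, and write $d=\alpha^f-\alpha$. Let $V=V_l\cup V_r$, with $n$ nodes on each side. For a weight vector $x\in[\alpha,\alpha^f]^V$, let $G(x)$ be the random bipartite graph in which each pair $(u,w)\in V_l\times V_r$ is an edge, independently, with probability

$$
\frac{x_u+x_w}{n}.
$$

The FMZ graph under allocation $(b_l,b_r)$ is $G(X)$, where the weights $X_v$ are independent, equal to $\alpha^f$ at flexible nodes and to $\alpha$ at regular ones. A node on side $k\in\{l,r\}$ has

$$
\mathbb E[X_v]=\alpha+d\,b_k,\qquad \operatorname{Var}(X_v)=d^2\,b_k(1-b_k).
$$

### 2.2. Performance Measures

Let $\nu(G)$ be the size of a maximum matching in $G$, and let $m(x)=\mathbb E[\nu(G(x))]$, a polynomial in $x$. As in FMZ, define

$$
\mu_n(b_l,b_r)=\frac{\mathbb E[m(X)]}{n},\qquad \mu(b_l,b_r)=\limsup_{n\to\infty}\mu_n(b_l,b_r).
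$$

In the graph $G(\mathbb E[X])$, every edge has probability $(2\alpha+dB)/n$. The quantity $h_n(B)=m(\mathbb E[X])/n$ therefore depends on the allocation only through $B$. At $B=1$ the edge probability is $(\alpha+\alpha^f)/n$, exactly as under the allocation $(1,0)$. Hence

$$
h_n(1)=\mu_n(1,0). \tag{2}
$$

## 3. Flexibility Cannibalization

By (2), splitting the budget $B=1$ amounts to adding independent mean-zero noise to the node weights of a homogeneous graph. The next theorem shows that the resulting loss is comparable to the variance of that noise. Set

$$
\kappa_n=\Big(1-\frac1n\Big)\Big(1-\frac{2\alpha^f}{n}\Big)^{3n},\qquad\text{so that}\quad \kappa_n\to e^{-6\alpha^f}.
$$

**Theorem 1.** *Let $0\le\alpha<\alpha^f$ and $b\in[0,1]$. For every $n>2\alpha^f$,*

$$
\kappa_n\,d^2\,b(1-b)\;\le\;\mu_n(1,0)-\mu_n(b,1-b)\;\le\;d^2\,b(1-b). \tag{3}
$$

*The same bounds hold for $\mu$, with $e^{-6\alpha^f}$ in place of $\kappa_n$. In particular, if $\alpha=0$, then*

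$$
\mu(1,0)-\mu(1/2,1/2)\;\ge\;\frac{(\alpha^f)^2}{4}\,e^{-6\alpha^f}\;\ge\;\frac{(\alpha^f)^3}{2^5}\,e^{-7\alpha^f}. \tag{4}
$$

We state the one lemma that we need, deduce the theorem, and then prove the lemma.

**Lemma 1.** *For every node $u\in V$ and every $x\in[\alpha,\alpha^f]^V$,*

$$
\kappa_n\;\le\;-\frac{\partial^2m}{\partial x_u^2}(x)\;\le\;1.
$$

### 3.1. Proof of Theorem 1

Suppose a polynomial $g$ satisfies $\kappa_n\le-g''\le1$ on $[\alpha,\alpha^f]$, and let $Y$ be a random variable in that interval. In the second-order Taylor expansion of $g(Y)$ around $\mathbb E[Y]$, the linear term has mean zero. Thus

$$
\frac{\kappa_n}{2}\operatorname{Var}(Y)\;\le\;g(\mathbb E[Y])-\mathbb E[g(Y)]\;\le\;\frac12\operatorname{Var}(Y). \tag{5}
$$

Take any allocation $(b_l,b_r)$, and replace the $2n$ weights in $\mathbb E[m(X)]$ by their means, one at a time. When it is the turn of node $u$, condition on the other weights. By independence, this does not change the law of $X_u$. Lemma 1 and (5) then show that the replacement raises the expectation by an amount between $\frac{\kappa_n}{2}\operatorname{Var}(X_u)$ and $\frac12\operatorname{Var}(X_u)$. Summing over $u$ and dividing by $n$ gives

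$$
\kappa_n\,\sigma^2\;\le\;h_n(B)-\mu_n(b_l,b_r)\;\le\;\sigma^2,\qquad\text{where}\quad\sigma^2=\frac{d^2}{2}\big[b_l(1-b_l)+b_r(1-b_r)\big]. \tag{6}
$$

For the allocation $(b,1-b)$ we have $\sigma^2=d^2b(1-b)$, so (2) turns (6) into (3). Adding $\mu_n(b,1-b)$ throughout (3) and taking upper limits gives the bounds for $\mu$. Finally, set $\alpha=0$ and $b=1/2$ to obtain (4), whose last inequality is $8e^{\alpha^f}\ge\alpha^f$. ∎

### 3.2. Proof of Lemma 1

Let $G=G(x)$, and let $H$ be $G$ with $u$ deleted. Let $S$ be the set of nodes on the side opposite to $u$ that are left uncovered by at least one maximum matching of $H$. We use the standard identity

$$
\nu(G)=\nu(H)+\mathbf 1\{u\text{ has a neighbor in }S\}.
$$

To verify it, note that $\nu(H)\le\nu(G)\le\nu(H)+1$. An edge from $u$ to $w\in S$ extends a maximum matching of $H$ that misses $w$. Conversely, a matching of size $\nu(H)+1$ must contain an edge $uw$, and removing that edge leaves a maximum matching of $H$ that misses $w$.

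The edges at $u$ are independent of $H$, so

$$
m(x)=\mathbb E[\nu(H)]+1-\mathbb E\Bigg[\prod_{w\in S}\Big(1-\frac{x_u+x_w}{n}\Big)\Bigg].
$$

The law of $H$, and hence that of $S$, does not depend on $x_u$. Differentiating twice gives

$$
-\frac{\partial^2m}{\partial x_u^2}=\frac1{n^2}\,\mathbb E\Bigg[\sum_{\substack{w,w'\in S\\ w\ne w'}}\ \prod_{z\in S\setminus\{w,w'\}}\Big(1-\frac{x_u+x_z}{n}\Big)\Bigg],
$$

where the sum runs over ordered pairs.

Put $q=1-2\alpha^f/n$. Each product lies in $[q^n,1]$ and there are at most $n(n-1)$ pairs, which gives the upper bound. For the lower bound, any two distinct nodes $w,w'$ opposite to $u$ are both isolated in $H$ with probability at least $q^{2n}$, and in that case both belong to $S$. The right-hand side is therefore at least $n^{-2}\cdot n(n-1)\cdot q^{2n}\cdot q^n=\kappa_n$. ∎

## 4. Flexibility Asymmetry

When $B<1$, the one-sided allocation also has random weights, so it too falls short of the homogeneous value $h_n(B)$. Its weights still have less total variance than those of the balanced allocation. For small rates, this settles the comparison.

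**Corollary 1.** *If $B\in(0,1)$ and $0\le\alpha<\alpha^f<\frac16\ln\frac{2-B}{2-2B}$, then $\mu(B,0)>\mu(B/2,B/2)$.*

*Proof.* Apply the upper bound in (6) to $(B,0)$ and the lower bound to $(B/2,B/2)$. Eliminating $h_n(B)$ and taking upper limits gives

$$
\mu(B,0)-\mu(B/2,B/2)\;\ge\;\frac{d^2B}{2}\Big[(1-B/2)\,e^{-6\alpha^f}-(1-B)\Big]\;>\;0.\qquad∎
$$

Some restriction on the rates is necessary. FMZ show that, for every $B\in(0,1)$, the balanced allocation wins when $\alpha$ is small and positive and $\alpha^f$ is large enough (see Appendix B).

## 5. Conclusion

At $B=1$, cannibalization is the loss from feeding random weights into a function that is concave in each of them. Our argument leaves two questions open:

- For $B<1$, is $\mu$ always maximized by the one-sided or the balanced allocation? Inequality (6) compares each allocation with the homogeneous graph, which no allocation attains in this range.
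- For $\alpha=0$ and $B<1$, does the one-sided allocation beat the balanced one for every $\alpha^f$? Corollary 1 covers small $\alpha^f$, and Ameen, Sentenac, and Yu (2026b, Theorem 3) cover sufficiently large $\alpha^f$.

## References

Ameen, T., F. Sentenac, and S. H. Yu (2026a). A uniformity principle for spatial matching. arXiv:2601.13426.

Ameen, T., F. Sentenac, and S. H. Yu (2026b). Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes. arXiv:2604.02295.

Bordenave, C., M. Lelarge, and J. Salez (2013). Matchings on infinite graphs. *Probability Theory and Related Fields* 157, 183–208.

Dietzfelbinger, M., A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh, and M. Rink (2010). Tight thresholds for cuckoo hashing via XORSAT. *Proceedings of the 37th ICALP*, 213–225. Full version: arXiv:0912.0287.

Dietzfelbinger, M., and M. Rink (2012). Towards optimal degree-distributions for left-perfect matchings in random bipartite graphs. arXiv:1203.1506.

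Freund, D., S. Martin, and J. Zhao (2024). Two-sided flexibility in platforms. arXiv:2404.04709. Theorem numbers refer to the revised version.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.

## Appendix A. The Fraction of Non-Isolated Nodes

Let $\phi(b_l,b_r)$ be the limiting expectation of the smaller of the two sides' fractions of non-isolated nodes, and put $f(t)=e^{dt}(1-t+te^{-d})$. We keep the closed form for $\phi$ found by FMZ and replace their subsequent calculations by one inequality.

**Proposition 1 (FMZ, Theorem 1).** *Let $0\le\alpha\le\alpha^f$ and $B\in[0,1]$. Among allocations with budget $B$, the one-sided or the balanced allocation maximizes $\phi$. The one-sided allocation does so if and only if $f(B)\le f(B/2)$. The balanced allocation is optimal when $B\le2/3$, and the one-sided allocation is optimal when $B=1$.*

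*Proof.* Given the right-hand weights, the left nodes are isolated independently, with a common probability. By the law of large numbers, this probability converges in probability to

$$
e^{-(\alpha+db_r)}\big[(1-b_l)e^{-\alpha}+b_le^{-\alpha^f}\big]=e^{-2\alpha-dB}f(b_l).
$$

By Chebyshev's inequality, so does the isolated fraction on the left. The right side is symmetric, and bounded convergence gives

$$
\phi(b_l,b_r)=1-e^{-2\alpha-dB}\max\{f(b_l),f(b_r)\}.
$$

We claim that

$$
f(s)\le f(t)\qquad\text{whenever }0\le s\le t\text{ and }s+t\le1. \tag{7}
$$

With $y=1-e^{-d}$, the function $\ell(z)=(\ln f)'(z)=d-y/(1-yz)$ is nonincreasing and concave on $[0,1]$. Its average over $[0,1]$ is zero, because $f(0)=f(1)=1$. Suppose $s<t$. Sliding $[s,t]$ to the right until it is centered at $1/2$ cannot increase the average of $\ell$, by monotonicity. Widening it symmetrically to $[0,1]$ cannot increase the average either, by concavity. Hence $\int_s^t\ell\ge0$, which is (7).

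By symmetry, assume $b_l\ge b_r$. By (7), maximizing $\phi$ means minimizing $f(b_l)$ over $[B/2,B]$. Since $\ln f$ is concave, the minimum is attained at an endpoint, which proves the first two assertions. If $B\le2/3$, then (7) gives $f(B/2)\le f(B)$. If $B=1$, it gives $f(1)=f(0)\le f(1/2)$. ∎

## Appendix B. Dominance of the Balanced Allocation

For $B\in(0,1)$, put

$$
\beta=B/2,\qquad r=1-\beta,\qquad\gamma=re^{-2\alpha r}-\beta,\qquad\delta=2\alpha(\beta^2-2\alpha r^3).
$$

The hypotheses below are those of FMZ in this notation. The proof is their two-stage matching argument, with lighter estimates.

**Proposition 2 (FMZ, Theorem 3).** *If $\gamma>0$, $\delta>0$, and $\alpha^f>\ln(B/\delta)/\gamma$, then $\mu(B/2,B/2)>\mu(B,0)$.*

*Proof.* Under $(B,0)$, a regular left node has expected degree $2\alpha$, so it is matched with probability at most $2\alpha$. Thus $\mu(B,0)\le B+2\alpha(1-B)$.

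Under $(\beta,\beta)$, let $R$ be the subgraph induced by the regular nodes. Deleting one edge from each pair of adjacent edges leaves a matching, so

$$
\mathbb E[\nu(R)]\;\ge\;n^2r^2\,\frac{2\alpha}{n}-2n\binom n2r^3\Big(\frac{2\alpha}{n}\Big)^2\;\ge\;n\,(2\alpha r^2-4\alpha^2r^3).
$$

Call a regular node *spare* if it is isolated in $R$. Given that one side has $N$ regular nodes, the nodes on the other side are spare independently, each with probability $r(1-2\alpha/n)^N$. The spare fraction on each side therefore converges in probability to $re^{-2\alpha r}=\beta+\gamma$, while the flexible fraction converges to $\beta$.

Fix $0<\varepsilon<\min\{\beta,\gamma/2\}$. With probability tending to one, all four fractions are within $\varepsilon$ of their limits. Condition on node types and a graph $R$ for which this holds. Extend a maximum matching of $R$ by visiting the flexible nodes in turn and matching each to an unused spare neighbor, if it has one. At each turn, at least $(\gamma-2\varepsilon)n$ spare nodes on the opposite side are unused, and the edges from the current node to them have not been examined. The turn thus succeeds with probability at least $1-e^{-(\gamma-2\varepsilon)\alpha^f}$.

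Letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$
\mu(\beta,\beta)\;\ge\;2\alpha r^2-4\alpha^2r^3+B\big(1-e^{-\gamma\alpha^f}\big).
$$

Since $r^2-(1-B)=\beta^2$, we conclude that $\mu(\beta,\beta)-\mu(B,0)\ge\delta-Be^{-\gamma\alpha^f}>0$. ∎
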